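\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\ub}{\bm{u}}
\newcommand{\rhob}{\bm{\rho}}
\newcommand{\ii}{{\rm i}}

\title{A short proof of the density theorem for the\\ trivariate wrapped Cauchy copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kato, Ley, Loizidou and Mardia introduced the trivariate wrapped Cauchy copula. They proved that its closed-form expression is a probability density on the three-dimensional torus when the three parameters have a positive product and one of their absolute reciprocals exceeds the sum of the other two. We give a short proof under the same assumptions. It rests on one classical fact, which we read off from the area of an ellipse: the harmonic mean of a positive sinusoid is the geometric mean of its two extreme values. As in earlier proofs, the angles are integrated one at a time. By following extreme values instead of coefficients, we reduce all the accompanying verifications to one triangle inequality and two differences of squares, with no case distinction. The same argument yields the marginal distributions.
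\end{abstract}

\section{Introduction}\label{sec:intro}

Wind directions, times of day and the conformational angles of proteins are all measured on a circle, and several such measurements together form a point on a torus \cite{MJ00}. Dependence between them can be described by a circula, that is, a toroidal distribution with uniform marginals \cite{JPK15}. For two angles, the wrapped Cauchy models of \cite{K09} and \cite{KP15} are particularly convenient, in part because their normalizing constants are explicit.

For three angles, Kato, Ley, Loizidou and Mardia \cite{KLLM} constructed a circula with an explicit normalizing constant, the trivariate wrapped Cauchy copula (TWCC). It has since been combined with non-uniform marginals in \cite{Marg25}. The model is founded on Theorem~1 of \cite{KLLM}, which states that the proposed function is a probability density when its parameters have a positive product and satisfy inequality \eqref{eq:cond} below. The original proof takes several pages, most of which serve to justify and simplify two applications of a tabulated integral.

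In this paper we prove the same theorem in a few lines. We keep two ingredients of \cite{KLLM}: the denominator is written as a squared length, and the angles are integrated successively. The simplification comes from describing each denominator by its largest and smallest values, which can be found by inspection. As a result, (i) a single inequality justifies both integrations, (ii) no trigonometric expression has to be simplified under a square root, (iii) the positivity of the normalizing constant needs no separate estimate, and (iv) no cases arise. The only outside facts used are the area of an ellipse and the formula for area in polar coordinates.

Section~\ref{sec:earlier} reviews the known evaluations of the normalizing constant, including those from spatial statistics. Section~\ref{sec:proof} contains the complete proof. Identifiability and the marginal distributions follow in Section~\ref{sec:props}, and Section~\ref{sec:disc} compares the argument with its predecessors.

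\section{Earlier evaluations of the normalizing constant}\label{sec:earlier}

After a change of parameters due to \cite{KLLM}, the theorem amounts to the identity
\begin{equation}\label{eq:core}
\frac{1}{(2\pi)^3}\int_{[0,2\pi)^3}
\frac{du_1\,du_2\,du_3}{|\phi_1e^{\ii u_1}+\phi_2e^{\ii u_2}+\phi_3e^{\ii u_3}|^2}
=\frac{1}{\sqrt{\Delta}}
\end{equation}
for real weights with $|\phi_3|>|\phi_1|+|\phi_2|$, where
\begin{equation}\label{eq:Delta}
\Delta=\phi_1^4+\phi_2^4+\phi_3^4-2\phi_1^2\phi_2^2-2\phi_1^2\phi_3^2-2\phi_2^2\phi_3^2 .
\end{equation}
Up to sign, $\Delta$ is the polynomial in Heron's formula for the area of a triangle.

The proof in \cite{KLLM} applies the tabulated integral of $1/(1+b\cos u)$ twice. Besides the positivity of the denominator, it requires four verifications:
\begin{itemize}
\item[(a)] $\Delta>0$, by completing a square in a polynomial of degree eight in the original parameters;
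\item[(b)] $|b|<1$ in the first integration, by cases according to which weight dominates;
\item[(c)] the reduction of the resulting square root to the absolute value of a sinusoid;
\item[(d)] the non-vanishing of that sinusoid, by cases according to the dominant weight and the sign of a parameter.
\end{itemize}

Identity \eqref{eq:core} is also known in another setting. For $(\phi_1,\phi_2,\phi_3)=(-a,-b,1)$ with $|a|+|b|<1$, its left-hand side is the variance of the stationary planar autoregression $X_{k,l}=aX_{k-1,l}+bX_{k,l-1}+\varepsilon_{k,l}$ with unit noise variance. For this variance see Basu and Reinsel \cite{BR93} and Lemma~2.1 of Baran and Pap \cite{BP08}; the latter authors point out that it follows from a reduction formula for Appell's series $F_4$. Geronimo, Woerdeman and Wong \cite[Theorem~2]{GWW20} treat $a=b$ by means of hypergeometric identities.

The most direct derivation known to us is that of Shklyar \cite[Section~3.1]{S24}, who also allows a term in $X_{k-1,l-1}$. He expands the denominator as $A+B\cos u+C\sin u$, with coefficients that depend on a second angle, and uses
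\begin{equation}\label{eq:table}
\frac{1}{2\pi}\int_0^{2\pi}\frac{du}{A+B\cos u+C\sin u}=\frac{1}{\sqrt{A^2-B^2-C^2}},
\qquad A>\sqrt{B^2+C^2}.
\end{equation}
He checks $A>0$ through a sum-of-squares identity, shows by trigonometric manipulation that $A^2-B^2-C^2$ is the square of a sinusoid, proves that this sinusoid has no zero, and considers its two possible signs in the second integration. Steps (b)--(d) thus have counterparts in his argument.

\section{The proof: extreme values of sinusoids}\label{sec:proof}

By a \emph{sinusoid} we mean a function $q(u)=\alpha+\beta\cos(u-\mu)$ with real $\alpha,\beta,\mu$; constants are allowed. By the law of cosines, for any complex numbers $x$ and $y$,
\begin{equation}\label{eq:cosines}
u\mapsto|x+ye^{\ii u}|^2\quad\text{is a sinusoid with extreme values }(|x|\pm|y|)^2 .
\end{equation}
The following lemma is the classical formula \eqref{eq:table} restated in terms of extreme values. Its proof is a standard area computation. The underlying link between ellipses and the wrapped Cauchy distribution, through doubling of the angle, appears in Kent and Tyler \cite{KT88}.

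\begin{lem}\label{lem:mean}
If $q$ is a positive sinusoid with maximum $M$ and minimum $m$, then
\[
\frac{1}{2\pi}\int_0^{2\pi}\frac{du}{q(u)}=\frac{1}{\sqrt{Mm}} .
\]
\end{lem}

\begin{proof}
Shift $u$ so that $q(0)=M$. Then $q(2\theta)=M\cos^2\theta+m\sin^2\theta$, so the ellipse $Mx^2+my^2=1$ has polar equation $r^2=1/q(2\theta)$. Its area is
\[
\frac{\pi}{\sqrt{Mm}}=\frac12\int_0^{2\pi}\frac{d\theta}{q(2\theta)}=\frac12\int_0^{2\pi}\frac{du}{q(u)} ,
\]
where the last equality holds because $q$ has period $2\pi$.
\end{proof}

We can now state and prove Theorem~1 of \cite{KLLM}. Throughout, $\rho_{ji}=\rho_{ij}$.

\begin{thm}[Kato, Ley, Loizidou and Mardia]\label{thm:density}
Let $\rhob=(\rho_{12},\rho_{13},\rho_{23})'\in\mathbb{R}^3$ satisfy $\rho_{12}\rho_{13}\rho_{23}>0$ and
\begin{equation}\label{eq:cond}
|\rho_{jk}|<\frac{|\rho_{ij}\rho_{ik}|}{|\rho_{ij}|+|\rho_{ik}|}
\quad\text{for some permutation $(i,j,k)$ of $(1,2,3)$.}
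\end{equation}
Define
\begin{align*}
c_1&=\frac{\rho_{12}\rho_{13}}{\rho_{23}}+\frac{\rho_{12}\rho_{23}}{\rho_{13}}+\frac{\rho_{13}\rho_{23}}{\rho_{12}},\\
c_2&=\frac{1}{(2\pi)^3}\left\{\Bigl(\frac{\rho_{12}\rho_{13}}{\rho_{23}}\Bigr)^2+\Bigl(\frac{\rho_{12}\rho_{23}}{\rho_{13}}\Bigr)^2+\Bigl(\frac{\rho_{13}\rho_{23}}{\rho_{12}}\Bigr)^2-2\rho_{12}^2-2\rho_{13}^2-2\rho_{23}^2\right\}^{1/2}.
\end{align*}
Then $c_2$ is real and positive, and
\begin{equation}\label{eq:density}
t(\ub;\rhob)=\frac{c_2}{c_1+2\{\rho_{12}\cos(u_1-u_2)+\rho_{13}\cos(u_1-u_3)+\rho_{23}\cos(u_2-u_3)\}}
\end{equation}
is a probability density in $\ub=(u_1,u_2,u_3)'\in[0,2\pi)^3$. It is unchanged when $\rhob$ is multiplied by a positive constant. Hence $\rhob$ is not identifiable, and no distribution is lost by imposing $\rho_{12}\rho_{13}\rho_{23}=1$.
\end{thm}

\begin{proof}
Put $p=\rho_{12}\rho_{13}\rho_{23}$ and $\phi_i=\sqrt{p}/\rho_{jk}$ for $\{i,j,k\}=\{1,2,3\}$, so that $\phi_i\phi_j=\rho_{ij}$ and $\phi_i^2=\rho_{ij}\rho_{ik}/\rho_{jk}$. Taking reciprocals turns \eqref{eq:cond} into $|\phi_i|>|\phi_j|+|\phi_k|$, and we label the indices so that $i=3$. Write
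\[
w=\phi_1e^{\ii u_1}+\phi_2e^{\ii u_2},\qquad D=|w+\phi_3e^{\ii u_3}|^2,\qquad Q=\phi_3^2-|w|^2 .
\]
Term by term, the denominator of \eqref{eq:density} is $D$ and the radicand in $c_2$ is the polynomial $\Delta$ of \eqref{eq:Delta}. We show that (i) $D$ and $\Delta$ are positive, and (ii) $t=(2\pi)^{-3}\sqrt{\Delta}/D$ has integral one.

\medskip
\textit{Proof of (i):} Since $|w|\le|\phi_1|+|\phi_2|<|\phi_3|$, both $D$ and $Q$ are positive everywhere. By \eqref{eq:cosines}, $D$ is a sinusoid in $u_3$ and $Q$ is a sinusoid in $u_2$, and the products of their extreme values are, respectively,
\begin{align}
(|\phi_3|+|w|)^2\,(|\phi_3|-|w|)^2&=Q^2,\label{eq:prodD}\\
\{\phi_3^2-(\phi_1+\phi_2)^2\}\{\phi_3^2-(\phi_1-\phi_2)^2\}
&=(\phi_3^2-\phi_1^2-\phi_2^2)^2-4\phi_1^2\phi_2^2=\Delta.\label{eq:prodQ}
\end{align}
Thus $\Delta$ is a product of two values of $Q$, and is positive.

\medskip
\textit{Proof of (ii):} By \eqref{eq:prodD}, \eqref{eq:prodQ} and Lemma~\ref{lem:mean},
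\begin{equation}\label{eq:twice}
\frac{1}{2\pi}\int_0^{2\pi}\frac{du_3}{D}=\frac1Q,
\qquad
\frac{1}{2\pi}\int_0^{2\pi}\frac{du_2}{Q}=\frac{1}{\sqrt{\Delta}} .
\end{equation}
Hence $\iint t\,du_3\,du_2=1/(2\pi)$ for every $u_1$, and (ii) follows.

\medskip
Finally, replacing $\rhob$ by $\lambda\rhob$ with $\lambda>0$ preserves the hypotheses and multiplies both the numerator and the denominator of \eqref{eq:density} by $\lambda$. The choice $\lambda=p^{-1/3}$ makes the product of the parameters equal to one.
\end{proof}

\section{Properties of the TWCC from the same argument}\label{sec:props}

The proof of Theorem~\ref{thm:density} is complete. We add short proofs of the two results that accompany it in \cite{KLLM}, where they are Proposition~1 and Theorem~2. The notation of Section~\ref{sec:proof} remains in force.

\subsection{Identifiability}

Rescaling turns out to be the only redundancy in the parameters.

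\begin{prop}\label{prop:ident}
Let $\rhob$ and $\tilde{\rhob}$ satisfy \eqref{eq:cond}, and let the entries of each have product one. If they define the same distribution, then $\rhob=\tilde{\rhob}$.
\end{prop}

\begin{proof}
The two densities are continuous, so they agree everywhere. Their reciprocals are trigonometric polynomials, and comparing the coefficients of $\cos(u_i-u_j)$ gives $\rho_{ij}/c_2=\tilde\rho_{ij}/\tilde c_2$. Hence $\tilde{\rhob}=\lambda\rhob$ with $\lambda=\tilde c_2/c_2>0$, and the constraint on the products forces $\lambda^3=1$.
\end{proof}

\subsection{Marginal distributions}

Because $\Delta$ is symmetric in the weights, the integrations in \eqref{eq:twice} can be carried out in any order. This shows that \eqref{eq:density} is a circula with bivariate wrapped Cauchy marginals.

\begin{thm}\label{thm:marginals}
Under the assumptions of Theorem~\ref{thm:density}, let $(U_1,U_2,U_3)'$ have density \eqref{eq:density}. For any permutation $(i,j,k)$ of $(1,2,3)$, put $A_k=\phi_k^2-\phi_i^2-\phi_j^2$ and $\phi_{ij}=(A_k-\sqrt{\Delta})/(2\rho_{ij})$. Then:
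\begin{enumerate}
\item[(i)] the pair $(U_i,U_j)'$ has density
\[
\frac{1}{4\pi^2}\,\frac{|1-\phi_{ij}^2|}{1+\phi_{ij}^2-2\phi_{ij}\cos(u_i-u_j)};
\]
\item[(ii)] $U_i$ is uniformly distributed on the circle.
\end{enumerate}
\end{thm}

\begin{proof}
Let
\[
Q_k=\phi_k^2-|\phi_ie^{\ii u_i}+\phi_je^{\ii u_j}|^2=A_k-2\rho_{ij}\cos(u_i-u_j).
\]
As in \eqref{eq:prodQ}, the extreme values of $Q_k$ have product $A_k^2-4\rho_{ij}^2=\Delta>0$. So $Q_k$ has no zero, and $|Q_k|$ is a positive sinusoid in $u_j$. As in \eqref{eq:prodD}, the extreme values of $D$ in $u_k$ have product $Q_k^2$. Lemma~\ref{lem:mean} gives
\[
\int_0^{2\pi}t\,du_k=\frac{\sqrt{\Delta}}{4\pi^2|Q_k|},
\qquad
\int_0^{2\pi}\frac{\sqrt{\Delta}}{4\pi^2|Q_k|}\,du_j=\frac{1}{2\pi},
\]
which proves (ii). Moreover, $\phi_{ij}^{-1}=(A_k+\sqrt{\Delta})/(2\rho_{ij})$, and therefore
\[
\frac{\sqrt{\Delta}}{Q_k}
=\frac{\phi_{ij}^{-1}-\phi_{ij}}{\phi_{ij}^{-1}+\phi_{ij}-2\cos(u_i-u_j)}
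=\frac{1-\phi_{ij}^2}{1+\phi_{ij}^2-2\phi_{ij}\cos(u_i-u_j)} .
\]
Taking absolute values proves (i).
\end{proof}

\section{Discussion}\label{sec:disc}

The normalizing constant of the TWCC arises from performing one operation twice. Taking the geometric mean of the extreme values sends $D$ to $Q$, which is the familiar normalization of the Poisson kernel, and then sends $Q$ to $\sqrt{\Delta}$. Neither the value \eqref{eq:core} nor the use of successive integration is new. What is gained is the removal of verifications (a)--(d) of Section~\ref{sec:earlier}. Steps (b) and (d) are absorbed by the inequality $|w|<|\phi_3|$, which is needed anyway to see that the denominator is positive. Step (c) disappears because the extreme values of $D$ are already squares. Step (a) disappears because $\Delta$ is obtained as a product of two values of a positive function.

The saving over \cite{S24} does not come from treating fewer parameters. Shklyar's denominator is
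\[
|(1-be^{\ii v})-(a+ce^{\ii v})e^{\ii u}|^2,\qquad a,b,c\in\mathbb{R}.
\]
By \eqref{eq:cosines}, its extreme values in $u$ have product $R^2$, where $R=|1-be^{\ii v}|^2-|a+ce^{\ii v}|^2$. The sinusoid $R$ takes its extreme values at $v=0$ and $v=\pi$, and their product is
\[
\delta=\{(1-b)^2-(a+c)^2\}\{(1+b)^2-(a-c)^2\}.
\]
Under his assumption $\delta>0$, the function $R$ has no zero, and two applications of Lemma~\ref{lem:mean} show that the reciprocal of the denominator has mean $\delta^{-1/2}$. This is his variance formula \cite[equation~(18)]{S24} for unit noise variance.

\end{document}
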